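# On the Complexity of Approximating the Optimal Error of Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The VC dimension of a concept class is a proxy for the least expected error with which the class can be learned from $m$ random examples. We study the complexity of approximating this optimal error itself, for binary classes in the realizable, distribution-free model. When the class is encoded by a circuit and the error level is any constant in $(0,1/2)$, approximation to within a constant factor $g>1$ is

- PSPACE-complete for $g<e$,
- in the polynomial hierarchy for $g>e$, and
- AM-complete for $g>2e$.

For classes given by an incidence matrix, again at a constant error level, the threshold at $e$ is unconditional: constant-depth circuits of quasipolynomial size achieve every factor above $e$ and no factor below it. The lower bounds rest on a secret sharing scheme that is private if a quantified formula is true and necessarily leaks if it is false. The upper bound at $e$ comes from a boosting argument with a constant number of rounds.

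## 1. Introduction

Let $R_m$ be the least error probability that a learner can guarantee on a fresh point after seeing $m$ random labeled examples, whatever the target concept and the distribution of the points. For a class of VC dimension $d\le m$,

$$\frac{d-1}{2e(m+1)}\ \le\ R_m\ \le\ \frac{d}{m+1}.$$

The lower bound is classical (see [4]), and the upper bound is due to Haussler, Littlestone and Warmuth [9]. Neither constant can be improved: the class of all subsets of $d$ points meets the first asymptotically, and Li, Long and Srinivasan [11] showed that the second is tight. So the VC dimension determines $R_m$ only up to a factor of $2e$. We ask whether a better estimate can be computed, from this parameter or from any other.

The complexity of the VC dimension has been studied at length. For a class given by its incidence matrix, Linial, Mansour and Rivest [12] gave a quasipolynomial algorithm, and Papadimitriou and Yannakakis [17] proved LOGNP-completeness. Manurangsi and Rubinstein [15] and Manurangsi [14] proved inapproximability under exponential-time and planted-clique hypotheses. For a class given by a circuit, Schaefer [18] proved $\Sigma_3^p$-completeness. Mossel and Umans [16] then found a sharp threshold: approximation is $\Sigma_3^p$-hard for every constant factor below 2, and AM-complete for every constant factor from 2 on. A factor of 2 in the VC dimension is absorbed by the slack above, so their threshold does not transfer to $R_m$.

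We find the threshold for $R_m$. Fix an error level $\varepsilon\in(0,1/2)$ and a gap $g>1$. For a class given by a circuit, distinguishing $R_m\ge\varepsilon$ from $R_m\le\varepsilon/g$ is:

- PSPACE-complete if $g<e$ (Theorem 4.1),
- in the polynomial hierarchy PH if $g>e$ (Theorem 5.1), and
- AM-complete if $g>2e$ (Theorem 6.1).

Thus, unless PH = PSPACE, the best factor achievable in PH has infimum exactly $e$. The hardness also applies to the number of examples needed to reach expected error $\varepsilon$ (Corollary 4.4). We know of no earlier hardness result for $R_m$ beyond those inherited from the VC dimension.

The threshold has an unconditional form (Theorem 7.1). Given the incidence matrix, constant-depth circuits of quasipolynomial size can solve the gap problem when $g>e$ and cannot when $g<e$. Such circuits can evaluate any property defined by a bounded number of quantifiers over tuples of polylogarithmically many points and concepts. The statement "the VC dimension is at least $k$" is one example. So no combinatorial parameter of this kind determines the optimal error to within a constant factor below $e$.

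The main tool for the lower bounds is the secret sharing scheme of Section 3. It is assembled from Shamir's threshold scheme [19] and the arithmetization behind IP = PSPACE [13, 20, 21], using the standard device of merging claims along a random curve. Its two cases resemble the completeness and soundness of a no-signaling proof for PSPACE [10]. In Section 4 the shares become the points of a concept class. One copy of the scheme does not give the gap, because the dealer's own randomness is hard to learn whether or not the formula is true. We nest many copies so that, when the formula is false, the learner pays this cost only once.

The upper bound in Section 5 goes through the transductive error, which is known to be within a factor $e$ of $R_m$ [3]. We show that it can be approximated in PH to any constant accuracy. Section 6 is an adaptation of the protocol and the hardness result of [16].

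Three questions remain open: the case $g=e$, membership in AM for $e<g\le2e$, and the location of the threshold when $\varepsilon$ tends to zero with the input length.

## 2. Preliminaries

A circuit $C(i,x)$ defines the class of *concepts* $c_i=\{x\in U: C(i,x)=1\}$, where $U$ is the set of possible strings $x$. We identify a concept with its indicator function and write $VC(C)$ for the VC dimension of the class. Throughout, $m\ge1$ and $M=m+1$.

**Definition 2.1.** A *learner* is a randomized rule that receives $(x_1,c(x_1)),\dots,(x_m,c(x_m))$ and $x_M$ and predicts $c(x_M)$. It may depend on the class and need not be efficient. The *optimal error* $R_m(C)$ is the minimum over learners of the maximum, over concepts $c$ and distributions $D$ on $U$, of the probability of a wrong prediction when $x_1,\dots,x_M$ are drawn independently from $D$.

For $X\in U^M$ let $A_X=\{(c(x_1),\dots,c(x_M)): c\text{ a concept}\}$. Given a distribution $\pi$ on $\{0,1\}^M$, a set $I\subseteq[M]$ and $i\notin I$, let $\beta(\pi;I,i)$ be the least error probability in predicting $a_i$ from $a_I$ when $a\sim\pi$.

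**Definition 2.2.** The *transductive error* is

$$T_m(C)=\max_{X\in U^M}\ \max_{\pi\text{ on }A_X}\ \frac1M\sum_{i=1}^M\beta(\pi;[M]\setminus\{i\},i).$$

The following relations are known [9, 3].

**Lemma 2.3.** $T_m/e\le R_m\le T_m\le VC(C)/M$.

*Proof.* Take optimal $X$ and $\pi$. Choose the target according to $\pi$, and let $D$ pick a uniformly random position of $X$. Whatever the test position $i$ is, it is absent from the sample with probability $(1-1/M)^{M-1}\ge1/e$. In that event any learner errs with probability at least $\beta(\pi;[M]\setminus\{i\},i)$. This gives the first inequality.

By the minimax theorem, for each $X$ there is a randomized rule for predicting one coordinate from the others whose average error is at most $T_m$ on every $a\in A_X$. A learner can insert the test point into the sample at a random position and apply this rule. This gives the second inequality. The third is the one-inclusion bound of [9]. ∎

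The constants $\varepsilon\in(0,1/2)$ and $g>1$ are fixed in the following promise problem.

> **Optimal error with gap $g$**
>
> *Instance:* A circuit $C(i,x)$ and an integer $m$ in unary.
>
> *Question:* Which of these holds?
>
> YES: $R_m(C)\ge\varepsilon$. NO: $R_m(C)\le\varepsilon/g$.

We say that the problem is in PH or PSPACE if some language in that class contains all YES instances and no NO instance. It is in AM if it has a constant-round public-coin protocol; such protocols collapse to two messages [2].

For bounded $m$, the condition $T_m\ge\varepsilon$ is in NP. One guesses $X$ and concepts realizing a subset of $\{0,1\}^M$, and looks that subset up in a finite table. In Sections 5 and 6 we may therefore assume that $m$ is large.

**Lemma 2.4.** Optimal error with gap $g$ is in PSPACE for every $g>1$.

*Proof.* Take a rational $0<\delta<(\varepsilon-\varepsilon/g)/4$ and put $N=\lceil M^2/\delta\rceil$. Restrict the adversary to strategies $v=(c,Y)$ with $Y\in U^N$, where $D$ picks a random entry of $Y$. For any $D$, drawing $Y\sim D^N$ and then $M$ random entries simulates $M$ draws from $D$ unless a position repeats. So the value $R'$ of the restricted game lies in $[R_m-\delta,R_m]$.

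Now run multiplicative weights [5]. Start with $w_1\equiv1$. Let $h_j$ be the Bayes-optimal learner against the prior proportional to $w_j$, and put $w_{j+1}(v)=w_j(v)(1+\delta\cdot\mathrm{error}(h_j,v))$. There are only exponentially many strategies. Hence, after polynomially many rounds, the average of the Bayes errors lies in $[R'-2\delta,R']$.

Each prediction of $h_j$ compares two exponentially long sums of rationals of polynomial length with a common denominator. The terms are computed by calls to $h_1,\dots,h_{j-1}$. The recursion has polynomial depth, so it runs in polynomial space. ∎

## 3. A secret sharing problem

We want a secret sharing scheme in which a valid sharing is easy to recognize, but privacy depends on a hard statement. If the statement is true, an honest dealer should be able to hide the secret from all small coalitions. If it is false, every valid sharing should leak the secret to individual parties, with few exceptions.

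The statement is presented algebraically. A *chain* over a field $\mathbb F$ is a sequence of polynomials $f_0,\dots,f_L$ in $n$ variables, each of total degree at most $3n$, where $L\le2n^2$, the polynomial $f_0$ is constant, and

$$f_j(z)=O_j\big(z,\ f_{j+1}(z^{j,0}),\ f_{j+1}(z^{j,1})\big)\qquad(0\le j<L).\tag{1}$$

Here $z^{j,b}$ is $z$ with a specified coordinate $v=v(j)$ set to $b$, and $O_j(z,a_0,a_1)$ is one of

$$a_0a_1,\qquad a_0+a_1-a_0a_1,\qquad (1-z_v)a_0+z_va_1 .$$

The chain is *true* if $f_0=1$ and *false* otherwise.

Following Shen [21], a closed quantified 3-CNF formula with $n$ variables and at most $n$ clauses gives a chain over every field. Let $f_L$ be the arithmetized 3-CNF. Eliminate the quantifiers from the inside out with the first two operators, and before each elimination linearize all variables with the third. The chain is true exactly when the formula is.

Fix a positive integer constant $K$. There are $s=Kn^2$ *parties*, divided into $n$ *committees* of size $Kn$. A set of parties is *light* if it has fewer than $n$ members in every committee. In particular, a light set has fewer than $n^2$ members.

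Secrets lie in $\mathbb G=GF(2^u)$, where $2^u>s$, and we identify the parties with distinct nonzero elements of $\mathbb G$. The chain is over $\mathbb F=GF(2^{4u})$. By a fixed encoding, choose pairwise distinct elements of $\mathbb F$ named $\alpha_{i,b}$ and $\langle k,r\rangle$, for parties $i,k$, bits $b$ and $r\in\mathbb G$. A *curve* is a polynomial map $\mathbb F\to\mathbb F^n$ of degree less than $3s$.

**Definition 3.1.** A *dealing* of a secret $y\in\mathbb G$ to a set $P$ of *active* parties consists of:

- a *piece* $\sigma_k\in\mathbb G$ for every party $k$;
- a curve $\gamma_{ji}$ and a univariate polynomial $p_{ji}$ over $\mathbb F$ of degree less than $9sn$, for every level $0\le j\le L$ and party $i$;
- a *challenge* $r_{jik}\in\mathbb G$ for every $j<L$ and all parties $i,k$.

Write $z_{jik}=\gamma_{ji}(\langle k,r_{jik}\rangle)$. We require:

1. For each committee there is a polynomial $Q$ over $\mathbb G$ of degree less than $n$, with $Q(0)=y$ and $Q(k)=\sigma_k$ for its active members $k$.
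2. For all $i$, $p_{0i}=1$ and $p_{Li}=f_L\circ\gamma_{Li}$.
3. For all $j<L$ and all $i,k$, with $z=z_{jik}$,
$$\gamma_{j+1,k}(\alpha_{i,b})=z^{j,b}\quad(b=0,1),$$
$$p_{ji}(\langle k,r_{jik}\rangle)=O_j\big(z,\ p_{j+1,k}(\alpha_{i,0}),\ p_{j+1,k}(\alpha_{i,1})\big).$$

The *share* of party $i$, active or not, consists of its name $i$, all its curves $\gamma_{ji}$ and polynomials $p_{ji}$, and the *masks* $r_{jik}+\sigma_k$ for all $j,k$.

Informally, party $i$ claims that $p_{ji}=f_j\circ\gamma_{ji}$. Each party $k$ checks this claim at one place, and that place encrypts $k$'s piece. A false claim can survive an honest check at only a few places.

**Theorem 3.2.**

(a) Suppose the chain is true. For each $(y,P)$ there is a distribution on dealings of $y$ to $P$ with the following property. Whenever $S\cap P$ is light, the shares of $S$ have a joint distribution $\mu_S$ that does not depend on $y$ or $P$.

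(b) Suppose the chain is false. One can assign to each possible share $w$ a list $\Lambda(w)\subseteq\mathbb G$ of size $2^{O(n\log n)}$ with the following property. For every dealing of $y$ to $P$ there is a light set $H\subseteq P$ such that $y$ is in the list of the share of every party in $P\setminus H$.

*Proof of (a).* Choose the committee polynomials uniformly subject to $Q(0)=y$. Choose the inactive pieces and all challenges uniformly. Level by level, choose each curve uniformly subject to the $2s$ values prescribed by condition 3; at level 0 nothing is prescribed. Put $p_{ji}=f_j\circ\gamma_{ji}$. By (1), and since $f_0=1$, this is a dealing.

Let $S\cap P$ be light. The pieces $(\sigma_k)_{k\in S}$ are then uniform, since they include at most $n-1$ values of each committee polynomial. All pieces are independent of the curves and challenges.

Call $r_{jik}$ *inner* if $i,k\in S$. Let $W_j$ consist of the curves $\gamma_{ji}$ for $i\in S$, together with the points $z_{jhk}$ for $h\notin S$ and $k\in S$ (there are no such points when $j=L$). Condition on all challenges and on all curves of levels below $j$. The curves of level $j$ are then independent, and there are two cases.

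- If $h\notin S$, the curve $\gamma_{jh}$ has at most $2s$ prescribed values, and $3s$ values determine it. So its values at the $s$ further distinct arguments $\langle k,r_{jhk}\rangle$ are uniform and independent.
- If $i\in S$, the prescribed values of $\gamma_{ji}$ are determined by the points $z_{j-1,h,i}$. For $h\notin S$ this point is part of $W_{j-1}$. For $h\in S$ it is determined by $W_{j-1}$ and an inner challenge.

Hence the conditional law of $W_j$ depends only on $W_{j-1}$ and the inner challenges. It follows that the remaining challenges are uniform and independent of the $W_j$, the inner challenges and the pieces taken together.

The masks with $i\in S$ and $k\notin S$ are therefore uniform and independent of the rest of the shares of $S$. That rest is a fixed function of the $W_j$, the inner challenges and $(\sigma_k)_{k\in S}$. Their joint law does not depend on $(y,P)$.

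*Proof of (b).* Given the share of party $i$, form its list as follows. Choose a level $j<L$ at which $p_{ji}-f_j\circ\gamma_{ji}$ is a nonzero polynomial. Choose $n$ of its roots of the form $\langle k,r\rangle$, with distinct $k$. For each one, subtract $r$ from the mask $r_{jik}+\sigma_k$ to obtain a guess for $\sigma_k$. Interpolate these guesses by a polynomial of degree less than $n$ and list its constant term. There are at most $L(9sn)^n$ choices, whatever the value of $u$.

Now fix a dealing. If $P$ is light, take $H=P$. Otherwise let

$$V_j=\{i\in P:\ p_{ji}=f_j\circ\gamma_{ji}\}.$$

By condition 2, $V_0$ is empty and $V_L=P$. So for some $j$, the set $V_j$ is light and $V_{j+1}$ is not. Take $H=V_j$.

Let $i\in P\setminus H$, so that $p_{ji}-f_j\circ\gamma_{ji}\ne0$. For every $k\in V_{j+1}$, condition 3 and (1) give

$$p_{ji}(\langle k,r_{jik}\rangle)=f_j(z_{jik}).$$

Thus $\langle k,r_{jik}\rangle$ is a root of the difference. Some committee has $n$ members in $V_{j+1}$, all of them active. Choosing their roots recovers their pieces, and hence $y$. ∎

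## 4. PSPACE-hardness

**Theorem 4.1.** For every $\varepsilon\in(0,1/2)$ and $1<g<e$, Optimal error with gap $g$ is PSPACE-complete.

*Proof.* Membership is Lemma 2.4. For hardness we reduce from quantified 3-CNF formulas, padded so that $n$ is large. The construction has $t$ *stages*, each a copy of the scheme of Section 3. The constants $K$ and $t$ are chosen at the end, and $o(1)$ refers to $n\to\infty$.

Stage $\ell$ has secrets of $u_\ell$ bits. A *point of stage $\ell$* is a pair $(\ell,w)$, where $w$ is a string with the format of a share at that stage. Put $u_t=\lceil\log_2(s+1)\rceil$. For $\ell=t-1,\dots,1$, take $u_\ell\ge u_t$ large enough to encode any set of at most $ts$ points of later stages. We can do this with $u_\ell\le\mathrm{poly}(n)\,u_{\ell+1}$, so all lengths are polynomial in $n$.

A concept is indexed by $t$ dealings, one for each stage, together with their secrets $y_\ell$ and active sets $P_\ell$. Let

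$$Z_\ell=\{(\ell,\ \text{share of } i\text{ at stage }\ell):\ i\in P_\ell\}.$$

The index is *valid* if every dealing satisfies Definition 3.1 and, for each $\ell<t$, the secret $y_\ell$ encodes $Z_{\ell+1}\cup\dots\cup Z_t$. The concept is $Z_1\cup\dots\cup Z_t$ if the index is valid, and is empty otherwise.

Of the polynomials in the chain, only $f_L$ appears in Definition 3.1, and it is given by a small formula. The fields can be constructed deterministically in polynomial time [22]. So a circuit $C$ for this class can be built in polynomial time.

**Claim 4.2.** Suppose the chains are true. Fix $\theta\in(0,1/2)$ and $\delta\in(0,1)$. If $m+1\le(1-\delta)tn^2/\theta$, then $R_m\ge\theta-1/K-o(1)$.

We give a random pair $(c,D)$ that is hard for every learner. At each stage, make each party active independently with probability $\theta$. Draw the dealings as in Theorem 3.2(a), in the order $\ell=t,\dots,1$, with $y_t=0$ and the other secrets as validity requires. Let $c$ be the resulting concept. Let $D$ be uniform on the shares of all $ts$ parties, active or not. The label of a point says whether its party is active.

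Let $S_\ell$ be the set of parties of stage $\ell$ among the $m+1$ draws. Each of the $tn$ committees receives at most $(1-\delta)n/\theta$ draws in expectation. By the Chernoff bound it receives at most $(1-\delta/2)n/\theta$, except with probability $e^{-\Omega(n)}$. Activity is independent of which parties are drawn. A second Chernoff bound and a union bound show that, with probability $1-o(1)$, every $S_\ell\cap P_\ell$ is light.

Condition on the parties drawn and on active sets for which this holds. Given the dealings of all later stages, the shares of $S_\ell$ have the law $\mu_{S_\ell}$ of stage $\ell$. Thus the shares drawn have the product law $\prod_\ell\mu_{S_\ell}$.

The experiment is therefore within statistical distance $o(1)$ of one in which the shares always come from this product law, independently of the active sets. In the latter experiment, suppose the test party is not in the sample. Then its label is 1 with probability $\theta$, independently of everything the learner sees. So the learner errs with probability at least

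$$\theta\Big(1-\frac m{ts}\Big)\ \ge\ \theta-\frac1K .$$

This proves Claim 4.2.

**Claim 4.3.** Suppose the chains are false. If $m=\Theta(n^2)$, then $R_m\le(t/e+K)\,n^2/m+o(1)$.

The learner reserves $\lceil n^{3/2}\rceil$ examples for validation and trains on the other $m'=(1-o(1))m$. Let $Z^+$ be the set of positive training points. Its candidate hypotheses are $Z^+$ itself and, for each $(\ell,w)\in Z^+$ with $\ell<t$ and each $y\in\Lambda(w)$ that encodes a set, the union of $Z^+$ with that set. It predicts with a candidate that makes the fewest validation errors.

There are $2^{O(n\log n)}$ candidates. By Hoeffding's inequality, the expected error of the chosen one exceeds that of the best one by $o(1)$. It remains to exhibit a good candidate.

Fix $c$ and $D$. If $c$ is empty, then $Z^+$ makes no errors. Otherwise fix a valid index for $c$ and apply Theorem 3.2(b) at each stage. Let $H\subseteq c$ consist of the points of the parties in the $t$ light sets, so that $|H|<tn^2$. Call the points of $c\setminus H$ *leaking*.

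Let $\ell^*$ be the least stage of a leaking training point, or $t$ if there is none. Then

$$h^*=Z^+\cup Z_{\ell^*+1}\cup\dots\cup Z_t$$

is a candidate, and $h^*\subseteq c$. It can err only on a positive test point outside the training sample, and only in one of two ways.

First, the test point may lie in $H$. The probability of an unseen test point in $H$ is

$$\sum_{x\in H}D(x)(1-D(x))^{m'}\ \le\ \frac{|H|}{e\,m'}\ \le\ \frac{tn^2}{e\,m'}.$$

Second, the test point may be leaking and have stage at most $\ell^*$. Among the $m'+1$ training and test draws, call a draw *exposed* if it is leaking, equals no other draw, and has the least stage among the leaking draws. In this second case the test draw is exposed. The exposed draws are distinct points of a single $Z_\ell$, so there are at most $s$ of them. By exchangeability, the test draw is exposed with probability at most $s/(m'+1)$.

Adding the two bounds, with $s=Kn^2$, proves Claim 4.3.

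We now choose the constants. Since $g<e$, there are rationals $\theta\in(\varepsilon,1/2)$ and $\delta\in(0,1)$ with $\theta/(e(1-\delta))<\varepsilon/g$. Choose $K$ so that $\theta-1/K>\varepsilon$. Then choose $t$ so that

$$\frac{\theta}{1-\delta}\Big(\frac1e+\frac Kt\Big)<\frac\varepsilon g.\tag{2}$$

Output $C$ and $m=\lfloor(1-\delta)tn^2/\theta\rfloor-1$. For large $n$, the claims give $R_m>\varepsilon$ if the formula is true and $R_m<\varepsilon/g$ if it is false. ∎

**Corollary 4.4.** For every $\varepsilon\in(0,1/2)$ and $1<g<e$, it is PSPACE-hard to approximate the sample complexity $\min\{m:R_m(C)\le\varepsilon\}$ to within a factor $g$.

*Proof.* Use the same $C$ and $m$. If the formula is true, the sample complexity exceeds $m$, since $R_m$ is nonincreasing in $m$. If it is false, Claim 4.3 and (2) give $R_{\lfloor m/g\rfloor}<\varepsilon$. ∎

## 5. Approximation in the polynomial hierarchy

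**Theorem 5.1.** For all constants $0<\varepsilon'<\varepsilon$, distinguishing $T_m(C)\ge\varepsilon$ from $T_m(C)\le\varepsilon'$ is in PH. Consequently, Optimal error with gap $g$ is in PH for every $g>e$.

The second statement follows from the first and Lemma 2.3, with $\varepsilon'=e\varepsilon/g$.

The method of Lemma 2.4 takes polynomially many rounds. To finish in a constant number, we hide a small fraction of the coordinates from the predictor. This barely changes the optimum, and it lets us multiply weights by an exponential factor in each round.

Increasing $\varepsilon'$ slightly, we may assume that it is rational. Fix a rational $\delta>0$ with $\varepsilon'+10\delta\le\varepsilon$. Assume $M\ge1/\delta$ and put $\ell=\lceil\delta M\rceil$.

A random *query* $(I,i)$ is drawn as follows. Order $[M]$ uniformly at random and choose $k$ uniformly from $\{M-\ell,\dots,M-1\}$. Let $I$ be the first $k$ elements and $i$ the next one. Write $\bar\beta(\pi)$ for the expectation of $\beta(\pi;I,i)$.

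**Lemma 5.2.** For every $X$ and every $\pi$ on $A_X$,

$$\frac1M\sum_i\beta(\pi;[M]\setminus\{i\},i)\ \le\ \bar\beta(\pi)\ \le\ T_m+\delta .$$

*Proof.* The first inequality holds because $i$ is uniform and hiding coordinates cannot help.

For the second, condition on $Y=I\cup\{i\}$. Then $|Y|>(1-\delta)M$ and $i$ is uniform in $Y$. Pick $i_0\in Y$ and replace the entries of $X$ outside $Y$ by copies of $x_{i_0}$. Applying Definition 2.2 to this sequence and the induced prior gives

$$\sum_{i\in Y\setminus\{i_0\}}\beta(\pi;Y\setminus\{i\},i)\le MT_m.$$

Every $\beta$ is at most $1/2$. So the average over $i\in Y$ is at most $T_m+1/(2M)+\delta/2$. ∎

A *predictor* $h$ maps $(I,i,a_I)$ to a bit. Let $\mathrm{err}_h(a)$ be the probability, over a random query, that this bit differs from $a_i$. For $\pi$ of full support on $A_X$, call $h$ *nearly Bayes* if the bit it predicts always has conditional probability at least $(1-\delta)/2$ under $\pi$, given $a_I$.

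The next lemma uses the chain rule for relative entropy, in the manner of Haussler, Kearns and Schapire [8].

**Lemma 5.3.** Let $h$ be nearly Bayes for $\pi$, and let $B=\{a\in A_X:\mathrm{err}_h(a)\ge T_m+4\delta\}$. Then $\pi(B)\le\exp(-2\delta^2\ell)$.

*Proof.* Assume $B$ is nonempty, and let $\pi'$ be $\pi$ conditioned on $B$. Draw $a\sim\pi'$ and a random query. Let $q$ and $q'$ be the conditional probabilities of the predicted bit given $a_I$, under $\pi$ and $\pi'$ respectively.

Under $\pi'$, the conditional error of $h$ exceeds the optimal conditional error by $\max(0,1-2q')$, which is at most $\delta+2|q-q'|$. By Lemma 5.2,

$$T_m+4\delta\ \le\ \bar\beta(\pi')+\delta+2\,\mathbb E|q-q'|\ \le\ T_m+2\delta+2\,\mathbb E|q-q'|.$$

So $\mathbb E|q-q'|\ge\delta$.

For each ordering of $[M]$, the chain rule writes $\mathrm{KL}(\pi'\|\pi)=\ln(1/\pi(B))$ as a sum of $M$ nonnegative conditional divergences. Keep the last $\ell$, average over orderings, and apply Pinsker's inequality. This gives

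$$\ln(1/\pi(B))\ \ge\ 2\ell\,\mathbb E(q-q')^2\ \ge\ 2\ell\delta^2.\qquad∎$$

**Proof of Theorem 5.1.** We use Stockmeyer's theorem [24], which holds relative to every oracle: the number of witnesses of a polynomial-time predicate can be estimated within a factor $1\pm\eta$, for any constant $\eta>0$, in deterministic polynomial time with a $\Sigma_2^p$ oracle.

Put $b=\lfloor\delta^3M\rfloor$ and $J=\lceil\delta^{-4}\rceil$. Given $X$, let $w_1\equiv1$ on $A_X$. For $j=1,\dots,J$, let $\pi_j$ be proportional to $w_j$ and make these definitions.

1. The predictor $h_j$ estimates, within a factor $1\pm\delta$, the total weight of the strings of $A_X$ that extend $a_I$ with each value at $i$. It outputs a value with the larger estimate. It is nearly Bayes for $\pi_j$.
2. Estimate $\mathrm{err}_{h_j}(a)$ to within $\delta/2$, and let $B_j$ be the set of $a\in A_X$ whose estimate is at least $\varepsilon'+9\delta/2$. Thus $B_j$ contains every $a$ with error at least $\varepsilon'+5\delta$, and only those with error at least $\varepsilon'+4\delta$.
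3. Obtain $w_{j+1}$ from $w_j$ by multiplying the weights on $B_j$ by $2^b$.

Accept if there exist $X$ and $a\in A_X$ such that $a$ lies in more than $3/\delta^3$ of the sets $B_j$.

Membership in $A_X$ is in NP. The weights are integers of polynomial length, so each estimated quantity is a count of witnesses, up to a known normalization. Each round therefore adds a constant number of levels of the hierarchy. Since $J$ is constant, the accepted language is in PH.

*Suppose $T_m\ge\varepsilon$.* Take optimal $X$ and $\pi$. By Lemma 5.2, every predictor has $\pi$-average error at least $\varepsilon'+10\delta$. Hence $\pi(B_j)\ge5\delta$ for every $j$. Some $a$ then lies in at least $5\delta J\ge5/\delta^3$ of the sets, and we accept.

*Suppose $T_m\le\varepsilon'$.* For every $X$, Lemma 5.3 gives $\pi_j(B_j)\le\exp(-2\delta^2\ell)\le2^{-b}$. So the total weight at most doubles in each round, and it ends at most $2^{M+J}$. A string lying in $k$ of the sets ends with weight $2^{bk}$. Thus $k\le(M+J)/b\le2/\delta^3$ for large $M$, and we reject. ∎

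## 6. AM-completeness

**Theorem 6.1.** For every $\varepsilon\in(0,1/2)$, Optimal error with gap $g$ is in AM when $g>2e$, and is AM-hard for every $g>1$.

*Proof.* For membership, run the protocol of Mossel and Umans [16] with $k=\lceil\varepsilon M\rceil$. Merlin names points $x_1,\dots,x_k$. Arthur chooses $a\in\{0,1\}^k$ uniformly. Merlin must then name a concept $c$ with $c(x_j)=a_j$ for all $j$.

On a YES instance, Lemma 2.3 gives $VC(C)\ge k$, so Merlin always succeeds.

Put $\delta=(\varepsilon/(2e)-\varepsilon/g)/3$ and assume $M>1/\delta$. Suppose that Merlin succeeds with probability at least $1-\delta$ for some choice of points. Choose $a$ uniformly, and let the target be a concept matching $a$ if there is one, and an arbitrary concept otherwise. Let $D$ pick each index $j<k$ with probability $1/M$, and the index $k$ otherwise.

The test index is below $k$ and absent from the sample with probability at least $(k-1)/(eM)$. If the labels were always given by $a$, every learner would then err with probability $1/2$. Hence

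$$R_m\ \ge\ \frac{k-1}{2eM}-\delta\ \ge\ \frac{\varepsilon}{2e}-2\delta\ >\ \frac\varepsilon g .$$

So NO instances are rejected with probability at least $\delta$, and parallel repetition gives an AM protocol.

For hardness, put $\eta=1/2-\varepsilon$ and $G=g/(\eta\varepsilon)$. By [16], distinguishing $VC(C)\ge k$ from $VC(C)\le k/G$ is AM-hard, on instances where $k$ grows with the input. Choose an integer $m\in[\eta k,2\eta k]$.

If $k$ points are shattered, the uniform distribution on them with uniform labels gives $R_m\ge\frac12(1-m/k)\ge\varepsilon$. If $VC(C)\le k/G$, Lemma 2.3 gives $R_m\le1/(G\eta)=\varepsilon/g$. ∎

## 7. An unconditional threshold

Now let the class be given by an $N\times N$ incidence matrix, with $N$ a power of two. We consider families of circuits, one for each $N$ and $m$, whose inputs are the entries of the matrix. The gates are NOT and unbounded fan-in AND and OR. Quasipolynomial size means size $2^{(\log N)^{O(1)}}$.

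**Theorem 7.1.** Fix $\varepsilon\in(0,1/2)$. If $g>e$, circuits of constant depth and quasipolynomial size distinguish $R_m\ge\varepsilon$ from $R_m\le\varepsilon/g$. If $1<g<e$, no such circuits exist, even if parity gates are allowed.

*Proof.* Let $g>e$. The VC dimension is at most $\log_2N$, so by Lemma 2.3 there are no YES instances when $M>(\log_2N)/\varepsilon$. For smaller $M$, the algorithm of Theorem 5.1 uses the class only as an oracle. It runs in time polynomial in $\log N$ with a constant number of alternations. The translation of Furst, Saxe and Sipser [7] turns it into the required circuits.

Let $g<e$. We use the fact that arithmetization survives access to the low-degree extension of an oracle [6, 1]. Given $2^n$ bits $(\xi_x)_{x\in\{0,1\}^n}$, let $\tilde\xi$ be their multilinear extension. Each field $GF(2^{4u})$ contains an element $\omega$ of multiplicative order 3. Put

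$$f_L=1+(\omega-1)\tilde\xi .$$

Build a chain by eliminating each variable with the product operator, linearizing all variables before each elimination. Linearization preserves values at Boolean points, so

$$f_0=\prod_x\omega^{\xi_x}.$$

Thus the chain is true exactly when the number of ones in $\xi$ is divisible by 3.

Apply the construction of Section 4 to these chains. Claims 4.2 and 4.3 use only Theorem 3.2, so they still hold. After padding with repeated concepts and with points in no concept, we obtain an $N\times N$ matrix with $N=2^{\mathrm{poly}(n)}$.

For a fixed concept index, the only conditions that depend on $\xi$ are the identities $p_{Li}=f_L\circ\gamma_{Li}$. These are affine equations in $\xi$ over $GF(2)$. So every entry of the matrix is a constant or a conjunction of possibly negated parities of the bits of $\xi$.

Circuits for the gap problem would therefore give constant-depth circuits with parity gates, of size $2^{\mathrm{poly}(n)}$, that test whether the number of ones among $\nu=2^n$ bits is divisible by 3. Smolensky [23] proved that such circuits of depth $d$ need size $2^{\Omega(\nu^{1/(2d)})}$. This is a contradiction. ∎
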